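\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\F}{\mathcal F}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bw}{\mathbf w}
\newcommand{\bM}{\mathbf M}
\newcommand{\bg}{\boldsymbol\gamma_\delta}
\newcommand{\beps}{\boldsymbol\epsilon}

\title{Sign Accuracy and Holding Time beyond Linear Filters:\\ the Exact Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For Gaussian data, Wildi's Smooth Sign Accuracy (SSA) predictor is the linear filter that most often matches the sign of a target at a prescribed holding time. We solve this problem over all measurable predictors, for every window length $1\le L\le\infty$ and every stationary process. The solution is governed by the SSA difference equation with increments replaced by their signs. For $L=\infty$ it is a hysteresis rule. We then compare it with linear SSA in the Gaussian setting. Under the hypotheses of Wildi's theorem, every SSA filter with non-zero lag-one autocorrelation is beaten, in both accuracy and holding time, by a predictor with the same window. For $L=\infty$ we determine all linear filters that reach the frontier. We also show that, for $L=\infty$ and any target that is not already observed, mild smoothing costs less than $4/5$ of the accuracy that SSA gives up. Finally, for every $h$ there is a target for which all linear filters with holding time $h$ have accuracy below $1/2+1/h$, while the optimum exceeds $2/3$.
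\end{abstract}

\section{Introduction}

Many forecasts are used only through their sign, which indicates for instance whether the economy is expanding or contracting. Such a forecast should be right often and should change its verdict rarely. The first quality is measured by the \emph{sign accuracy} (SA). The second is measured by the \emph{holding time} (HT), the mean time between changes of sign. We determine the best SA that can be achieved at a given HT.

The Smooth Sign Accuracy (SSA) approach of Wildi (2024, 2026a) answers this question for linear filters of Gaussian data. In that case SA and HT are functions of two correlations, a fact that goes back to Sheppard (1899) and Rice (1944). The main result, Theorem 1 of Wildi (2026a), describes the optimal filter by a difference equation with one parameter and quantifies the trade-off between the two criteria. Wildi (2026b) treats multivariate data. Wildi (2026c) treats integrated data and certifies global optimality through a generalized trust-region problem. In all of this work the competitors are linear filters, although neither SA nor HT refers to linearity.

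We remove this restriction. Theorem~\ref{main} gives the exact frontier over all functions of the last $L$ observations. It assumes only stationarity, so it also dispenses with Gaussianity and with the regularity conditions of the linear theorem. Theorem~\ref{hyst} gives a recursive form of the solution when the whole past is available. Theorems~\ref{dom} and~\ref{gap} return to the Gaussian setting. They show that the gain over SSA is strict, apart from explicit exceptions, and they quantify it at both ends of the frontier.

Several of our tools are borrowed. Solving a binary problem by thresholding the total variation minimizer of Rudin, Osher and Fatemi (1992) is a device from image analysis; see Chambolle (2005), Chan, Esedo\=glu and Nikolova (2006) and, for random walk spaces, Maz\'on, Solera and Toledo (2022). Meeting one constraint by combining two Lagrangian optima is familiar from Beutler and Ross (1985). The recursion in Theorem~\ref{hyst} is a stationary, undiscounted version of the double obstacle equation of two-regime switching (Hamad\`ene and Jeanblanc, 2007). Two-threshold rules are known to be optimal in particular Markov models with switching costs (de Lataillade et al., 2012; Muravlev, Urusov and Zhitlukhin, 2019). The closest comparison with linear smoothing that we know is due to Ma and Smith (2024). For an i.i.d.\ Gaussian trading signal, they show that pure thresholding is locally optimal within a two-parameter family combining thresholds with exponential smoothing. Our comparisons cover general Gaussian targets and involve no parametric family.

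Section~\ref{crit} states the criterion and Section~\ref{sol} solves it. Section~\ref{interp} interprets the solution relative to linear SSA, and Section~\ref{concl} concludes. The theorems are proved in the Appendix.

\section{Unrestricted SSA Criterion}\label{crit}

Let $(x_t,z_t)_{t\in\mathbb Z}$ be strictly stationary. The data $x_t$ may be vector-valued, and the target at time $t$ is $z_{t+\delta}$, where $\delta\in\mathbb Z$. Fix $L\in\{1,2,\dots,\infty\}$ and let $\F_t=\sigma(x_t,\dots,x_{t-L+1})$, which is the whole past if $L=\infty$. Put $\sgn a=1$ for $a>0$ and $\sgn a=-1$ otherwise, and define
\[
s_t=\sgn z_{t+\delta},\qquad m_t=E[s_t\mid\F_t].
\]
A \emph{predictor of length $L$} is any sequence $S=(S_t)_{t\ge0}$ in which $S_t\in\{-1,1\}$ is $\F_t$-measurable. Its sign accuracy and crossing rate are
\[
SA(S)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^nP(S_t=s_t),\qquad
r(S)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^nP(S_t\ne S_{t-1}),
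\]
and its HT is $1/r(S)$. A process is \emph{time-invariant} if its value at time $t$ is one fixed measurable function of $(x_t,x_{t-1},\dots)$. For such a predictor the probabilities above do not depend on $t$. Writing $\Delta S_t=S_t-S_{t-1}$, we always have
\begin{equation}\label{basic}
P(S_t=s_t)=\tfrac12+\tfrac12E[S_tm_t],\qquad P(S_t\ne S_{t-1})=\tfrac12E|\Delta S_t|.
\end{equation}
The unrestricted SSA criterion asks for the frontier
\begin{equation}\label{front}
F_L(r)=\sup\{SA(S):\ S\text{ has length }L,\ r(S)\le r\},\qquad r>0,
\end{equation}
and for predictors that attain it.

The \emph{Gaussian setting} is the following special case. The data $x_t=\epsilon_t$ are i.i.d.\ standard normal, $z_t=\sum_{k\in\mathbb Z}\gamma_k\epsilon_{t-k}$ has unit variance, and $\bg=(\gamma_\delta,\dots,\gamma_{\delta+L-1})'\ne\mathbf 0$. Let $\beps_t=(\epsilon_t,\dots,\epsilon_{t-L+1})'$. The mean-squared error (MSE) predictor is $\bg'\beps_t$, and we denote its lag-one autocorrelation by $\rho_{MSE}$. A linear filter is $y_t=\bb'\beps_t$ with $|\bb|=1$, where $|\cdot|$ is the $\ell^2$ norm. Its lag-one autocorrelation is $\rho=\bb'\bM\bb$, where $\bM$ has entries $1/2$ next to the diagonal and $0$ elsewhere. By Sheppard's formula, two jointly normal centred variables with correlation $a$ have different signs with probability $\arccos(a)/\pi$. Hence
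\begin{equation}\label{shep}
SA(\sgn y)=\frac12+\frac{\arcsin(\bb'\bg)}\pi,\qquad r(\sgn y)=\frac{\arccos\rho}\pi .
\end{equation}
We write $F_L^{lin}$ for the supremum \eqref{front} restricted to signs of linear filters.

Theorem 1 of Wildi (2026a) maximizes $\bb'\bg$ subject to $\rho=\rho_1$. It assumes that
\begin{equation}\label{reg}
3\le L<\infty,\quad\rho_1\ne\rho_{MSE},\quad|\rho_1|<\cos\tfrac{\pi}{L+1},\quad
\bg\text{ is orthogonal to no eigenvector of }\bM .
\end{equation}
Its solution is $\bb(\nu)\propto(2\bM-\nu\mathbf I)^{-1}\bg$ for a suitable $\nu$. Equivalently,
\begin{equation}\label{lin}
b_{k+1}-\nu b_k+b_{k-1}\propto\gamma_{k+\delta}\quad(0\le k<L),\qquad b_{-1}=b_L=0 .
\end{equation}

\section{Solution}\label{sol}

In this section the process is only assumed to be stationary. Let $\mathcal H$ be the Hilbert space of time-invariant processes $u$ such that $u_t$ is $\F_t$-measurable and $Eu_0^2<\infty$. A \emph{multiplier} is a time-invariant process $\xi$ such that $|\xi_t|\le1$ and $\xi_t$ is measurable with respect to $\F_t\vee\F_{t-1}$. Every multiplier yields a line that bounds the frontier from above.

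\begin{Proposition}\label{bound}
Let $c\ge0$, let $\xi$ be a multiplier, and put $v_t=m_t+cE[\xi_{t+1}-\xi_t\mid\F_t]$. Every predictor of length $L$ satisfies
\begin{equation}\label{ub}
SA(S)-c\,r(S)\le\tfrac12+\tfrac12E|v_0|.
\end{equation}
If $S$ is time-invariant, the right side exceeds the left side by exactly
\begin{equation}\label{slack}
\tfrac12E\big[|v_0|-S_0v_0\big]+\tfrac c2E\big[|\Delta S_0|-\xi_0\Delta S_0\big].
\end{equation}
\end{Proposition}

\noindent\textbf{Proof}: Since $S_t$ is $\F_t$-measurable, $E[S_tm_t]=E[S_tv_t]+cE[S_t(\xi_t-\xi_{t+1})]$. Summation by parts gives
\[
\sum_{t=1}^nE[S_tm_t]=\sum_{t=1}^n\big(E[S_tv_t]+cE[\xi_t\Delta S_t]\big)+cE[S_0\xi_1-S_n\xi_{n+1}].
\]
Divide by $2n$, use \eqref{basic} and let $n\to\infty$. Both claims follow, because $S_tv_t\le|v_t|$ and $\xi_t\Delta S_t\le|\Delta S_t|$.\hfill\qedsymbol\medskip

The main theorem shows that these bounds are sharp at every HT.

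\begin{Theorem}\label{main}
Let $(x_t,z_t)$ be strictly stationary and let $1\le L\le\infty$.
\begin{enumerate}
\item For each $c\ge0$ there is exactly one $u=u(c)\in\mathcal H$ that satisfies, for some multiplier $\xi$,
\begin{equation}\label{eq}
u_t-cE[\xi_{t+1}-\xi_t\mid\F_t]=m_t,\qquad \xi_t\Delta u_t=|\Delta u_t| .
\end{equation}
It is the minimizer over $\mathcal H$ of $\frac12E(u_0-m_0)^2+cE|\Delta u_0|$.
\item The predictor $S(c)=\sgn u(c)$ maximizes $SA(S)-c\,r(S)$ over all predictors of length $L$. The maximum is $J(c):=\frac12+\frac12E|u_0(c)|$.
\item The functions $r(c):=r(S(c))$ and $SA(c):=SA(S(c))$ are non-increasing, and $r(c)\to0$ as $c\to\infty$. For $c<c'$,
\begin{equation}\label{dil}
c\,\big(r(c)-r(c')\big)\le SA(c)-SA(c')\le c'\big(r(c)-r(c')\big).
\end{equation}
\item For every $r>0$ the supremum in \eqref{front} is attained, and
\begin{equation}\label{leg}
F_L(r)=\min_{c\ge0}\{J(c)+cr\}.
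\end{equation}
Put $r_*=\lim_{c\downarrow0}r(c)$. Then $F_L$ is concave, strictly increasing on $(0,r_*]$ and constant beyond $r_*$. If $P(m_0=0)=0$, then $r_*=r(\sgn m)$.
\item For $0<r<r_*$ there is an optimal predictor with crossing rate exactly $r$. It can be taken to be some $S(c)$, unless $r$ lies in one of at most countably many intervals on which $F_L$ is affine. On these intervals it can be taken to alternate between two time-invariant predictors according to a deterministic schedule.
\end{enumerate}
\end{Theorem}

Equation \eqref{eq} is closely related to \eqref{lin}. For $\nu>2$ and $c=1/(\nu-2)$, the linear equation can be written as
\[
y_t-cE[\Delta y_{t+1}-\Delta y_t\mid\F_t]\propto E[z_{t+\delta}\mid\F_t].
\]
We obtain \eqref{eq} by replacing the target and the increments by their signs. Inequality \eqref{dil} is the counterpart of Wildi's accuracy-smoothness dilemma: $c$ is the marginal number of correct signs that is lost for each crossing removed. The dual problem needs no further hypothesis. Since $F_L$ is strictly increasing, an optimal predictor with rate $r\in(0,r_*]$ also has the longest HT among all predictors that are at least as accurate.

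The alternation in Assertion 5 cannot be avoided in general. Take $L=1$ and $z_{t+\delta}=\epsilon_t$. A time-invariant predictor whose rarer value has probability $a\in(0,1/2)$ has $r=2a(1-a)$ and $SA\le1/2+a<1/2+r$. Alternating between $s_t$ and a constant achieves $1/2+r$.

The proof uses nothing about $m$ except that $m\in\mathcal H$, so it also covers the MSE objective. Let $Ez_0^4<\infty$ and $\mu_t=E[z_{t+\delta}\mid\F_t]$. Among $\F_t$-measurable real forecasts with prescribed sign $S_t$, the infimum of the MSE is
\[
E(z_{t+\delta}-\mu_t)^2+\tfrac12E\mu_t^2-\tfrac12E\big[S_t\mu_t|\mu_t|\big].
\]
It therefore suffices to replace $m_t$ by $\mu_t|\mu_t|$.

When the whole past is available, the solution has a recursive form and alternation is unnecessary. Write $[a]_c=\max(-c,\min(a,c))$ and $a_\pm=\max(\pm a,0)$.

\begin{Theorem}\label{hyst}
Let $L=\infty$.
\begin{enumerate}
\item For each $c>0$ the equation
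\begin{equation}\label{dyn}
D_t=m_t+E\big[[D_{t+1}]_c\mid\F_t\big]
\end{equation}
has a solution $D\in\mathcal H$, obtained by iterating the right side from $m+c$. For any solution in $\mathcal H$, we have $J(c)=\frac12+\frac12E(|D_0|-c)_+$.
\item Fix such a solution, a time-invariant real process $V$, and $\theta\in[-\infty,\infty]$. Call $t$ a \emph{signal date} if $|D_t|>c$, or if $|D_t|=c$ and $V_t>\theta$. Let $S_t^{c,\theta}$ be the sign of $D$ at the latest signal date up to $t$, or $+1$ if there is none. Then $S^{c,\theta}$ maximizes $SA(S)-c\,r(S)$.
\item If $V_0$ has a continuous distribution, then for every $0<r<r_*$ there are $c$ and $\theta$ with $r(S^{c,\theta})=r$ and $SA(S^{c,\theta})=F_\infty(r)$.
\end{enumerate}
\end{Theorem}

Thus the optimal predictor keeps its sign until the score $D_t$ leaves the band $[-c,c]$ on the opposite side. The process $V$ only breaks ties; for continuously distributed scalar data one can take $V_t=x_t$. If $m_t$ is a function of an $\F_t$-Markov state, as in Gaussian ARMA forecasting, the iteration produces a function of the same state. The predictor then needs only this state and its own previous sign.

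\section{Interpretability}\label{interp}

We now work in the Gaussian setting, where $r_*=\arccos(\rho_{MSE})/\pi$ is the crossing rate of the MSE predictor. For $L=\infty$ this includes dependent Gaussian data with an invertible moving average representation, since data and innovations then have the same past.

\subsection{When Is a Linear Filter Optimal?}

A time-invariant predictor is \emph{odd} if it changes sign, almost surely, when all observations do.

\begin{Theorem}\label{dom}
Let $y_t=\bb'\beps_t$ be a linear filter with lag-one autocorrelation $\rho$, and assume that $\bb$ is not a multiple of $\bg$.
\begin{enumerate}
\item Let $L<\infty$. If $\rho\ne0$ and $\bb$ is not an eigenvector of $\bM$, then some odd time-invariant predictor of length $L$ has strictly larger SA and strictly larger HT than $\sgn y$.
\item Let $L=\infty$. Then $SA(\sgn y)=F_\infty(r(\sgn y))$ if and only if
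\begin{equation}\label{exc}
y_t=\rho y_{t-1}+b_0\epsilon_t\quad\text{and}\quad z_{t+\delta}=\alpha y_t-\beta y_{t-1},
\qquad\text{with }\rho>0,\ \ 0<\beta\le\alpha\rho .
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{Corollary}
Under \eqref{reg}, the SSA filter $\bb(\nu)$ for any $\rho_1\ne0$ is strictly inferior, in both SA and HT, to an odd time-invariant predictor of the same length.
\end{Corollary}

\noindent\textbf{Proof}: The eigenvalues of $\bM$ are simple, and $\bb(\nu)$ has a non-zero component along every eigenvector. It is therefore not an eigenvector. It is not a multiple of $\bg$ because $\rho_1\ne\rho_{MSE}$.\hfill\qedsymbol\medskip

The improvement constructed in the proof is explicit: it adds to $y_t$ a small combination of three probit or sign transforms of linear filters. The exceptional family \eqref{exc} involves only targets that are already observed. The case $\beta=\alpha\rho$ says that exponential smoothing is optimal among all predictors for tracking the sign of current white noise.

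\subsection{The Cost of Linearity}

Let $\sigma^2=1-|\bg|^2$ be the error variance of the MSE predictor, $SA_{MSE}$ its sign accuracy, and $\rho_2$ its lag-two autocorrelation. With $\bb=\bg/|\bg|$ and $\rho=\rho_{MSE}$, define
\[
p_+=1-\frac{b_0^2}{1-\rho^2},\qquad p_-=1-\frac{b_{L-1}^2}{1-\rho^2},\qquad p=\frac{\rho_2-\rho^2}{1-\rho^2},
\]
where $p_-=1$ if $L=\infty$. Thus $p$ is the partial autocorrelation of the MSE predictor at lag two. Put
\[
Q^{lin}=p_++p_-+2p,\qquad Q=\arcsin p_++\arcsin p_-+2\arcsin p .
\]

\begin{Theorem}\label{gap}
The following statements hold in the Gaussian setting.
\begin{enumerate}
\item \emph{Mild smoothing.} Let $\sigma>0$, and assume that $\bg$ is not an eigenvector of $\bM$ (this is automatic if $L=\infty$). As $d\downarrow0$,
\[
SA_{MSE}-F_L(r_*-d)\sim\frac{\pi|\bg|}{2\sigma}\,\frac{d^2}{Q},\qquad
SA_{MSE}-F^{lin}_L(r_*-d)\sim\frac{\pi|\bg|}{2\sigma}\,\frac{d^2}{Q^{lin}} .
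\]
The first relation is achieved by odd time-invariant predictors. Moreover $0<Q^{lin}<Q$, and $Q^{lin}<\frac45Q$ if $L=\infty$.
\item \emph{Strong smoothing.} Let $q\ge0$, $\gamma_{\delta+q}\ne0$ and $\gamma_{\delta+k}=0$ for $k>q$. Define $\mathbf G=(G_0,\dots,G_q)'$ by $G_j=\sum_{k=j}^q\gamma_{\delta+k}$. Then
\[
\lim_{r\downarrow0}\frac{F_\infty(r)-1/2}{r}=q+1,\qquad
\limsup_{r\downarrow0}\frac{F^{lin}_\infty(r)-1/2}{r}\le|\mathbf G|\le|\bg|\sqrt{\frac{(q+1)(q+2)}2}.
\]
\item \emph{A gap that does not vanish.} For every $h\ge1$ there is a finite moving average target with $F_\infty^{lin}(1/h)<1/2+1/h$, for which an odd time-invariant predictor of finite length has HT at least $h$ and $SA>2/3$.
\end{enumerate}
\end{Theorem}

By Assertion 1, the optimal predictor gives up, asymptotically, only the fraction $Q^{lin}/Q$ of the accuracy that SSA gives up. The constant $4/5$ is nearly sharp: for $L=\infty$ and $\bg\propto(1,0,1,0,1,0,0,\dots)'$ we have $p_+=p=2/3$, and the fraction is $0.7978\ldots$ It can also be much smaller. If $L=\infty$ and the MSE predictor is an AR(2) process with innovations proportional to $\epsilon_t$ and second coefficient $p$, then $p_+=p^2$ and
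\[
\frac{Q^{lin}}Q=\frac{(1+p)^2}{\pi/2+\arcsin(p^2)+2\arcsin p}.
\]
This tends to $0$ as $p\downarrow-1$, because the denominator is of order $\sqrt{1+p}$. Table~\ref{tab} gives some values.

\begin{table}[ht]\centering
\begin{tabular}{lrrrr}\hline
$p$&$0$&$-0.5$&$-0.8$&$-0.9$\\
$Q^{lin}/Q$&$0.637$&$0.322$&$0.097$&$0.036$\\\hline
\end{tabular}
\caption{Optimal cost of mild smoothing relative to linear SSA, for an AR(2) MSE predictor.}\label{tab}
\end{table}

The target in Assertion 3 is a slowly drifting cycle of period three. It has almost no low-frequency content for a linear filter to extract. Its signs, however, repeat the pattern $++-$ or the pattern $+--$ for long stretches, and a running median detects which one is present.

\subsection{An Illustration}

Consider the introductory example of Wildi (2026a), the one-step forecast of $z_t\propto\epsilon_t+0.5\epsilon_{t-1}$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Here $m_t=2\Phi(\epsilon_t/2)-1$, and $D=m$ solves \eqref{dyn} by independence and symmetry. The optimal predictor adopts the sign of $\epsilon_t$ when $|\epsilon_t|>\Phi^{-1}(1-r)$ and otherwise keeps its sign. Linear filters satisfy $b_0^2\le1-\rho^2$, with equality for exponential smoothing. Hence, for $0<r\le1/2$,
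\[
F_\infty(r)=\frac12+\int_{\Phi^{-1}(1-r)}^\infty\big(2\Phi(x/2)-1\big)\phi(x)\,dx,\qquad
F_\infty^{lin}(r)=\frac12+\frac1\pi\arcsin\frac{\sin\pi r}{\sqrt5}.
\]
At an HT of $10$ these values are about $0.561$ and $0.544$.

\section{Conclusion}\label{concl}

The trade-off between sign accuracy and holding time can be solved exactly without linearity or Gaussianity, and one parameter still describes the frontier. In the Gaussian setting linear SSA lies strictly below this frontier, apart from explicit exceptions, and its relative loss can be arbitrarily large. Linear SSA remains simpler to compute: it requires tridiagonal linear systems, whereas \eqref{eq} and \eqref{dyn} are equations for functions. We have taken the law of the process as known and have not studied the effect of estimating it.

\appendix
\section{Proofs}

\subsection{The General Solution}

\textbf{Proof of Theorem \ref{main}}: \emph{Assertion 1.} Let $C\subset\mathcal H$ consist of the processes $a_t=E[\xi_t-\xi_{t+1}\mid\F_t]$, where $\xi$ ranges over all multipliers. This set is the image of a closed, bounded, convex subset of an $L^2$ space under a bounded linear map, so it is convex and weakly compact. By stationarity, $E[a_0u_0]=E[\xi_0\Delta u_0]$ for $u\in\mathcal H$. Therefore
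\[
\Psi(u):=E|\Delta u_0|=\max_{a\in C}E[a_0u_0].
\]
The subdifferential $\partial\Psi(u)$ of this support function is the set of maximizers. These are the $a$ that arise from a multiplier with $\xi_0\Delta u_0=|\Delta u_0|$. The functional $\frac12E(u_0-m_0)^2+c\Psi(u)$ is continuous, coercive and strictly convex. It has a unique minimizer, characterized by $m-u\in c\,\partial\Psi(u)$, which is \eqref{eq}.

\emph{Assertion 2.} Apply Proposition~\ref{bound} with the multiplier in \eqref{eq}, so that $v=u$. For $S=\sgn u$ we have $S_0u_0=|u_0|$. If $\Delta S_0\ne0$, then $\Delta u_0$ is non-zero and has the same sign, so $\xi_0\Delta S_0=|\Delta S_0|$. Hence \eqref{slack} vanishes.

\emph{Assertion 3.} The two inequalities in \eqref{dil} express the optimality of $S(c)$ and of $S(c')$. Together they give $r(c)\ge r(c')$, and then $SA(c)\ge SA(c')$. Also $1-c\,r(c)\ge J(c)\ge1/2$, so $r(c)\to0$.

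\emph{Assertions 4 and 5.} By Assertion 2, $J$ is convex. Let $\underline r(c)=-J'(c+)$ for $c\ge0$ and $\overline r(c)=-J'(c-)$ for $c>0$. Call $S$ \emph{$c$-optimal} if $SA(S)-c\,r(S)=J(c)$. Then $-r(S)$ is a subgradient of $J$ at $c$, so
\begin{equation}\label{range}
r(S)\ge\underline r(c),\qquad\text{and}\qquad r(S)\le\overline r(c)\ \text{ if }c>0 .
\end{equation}
By convexity, $r(c')\to\underline r(c)$ as $c'\downarrow c$ and $r(c')\to\overline r(c)$ as $c'\uparrow c$. In particular $r_*=\underline r(0)$.

We claim that each bound in \eqref{range} is attained by a time-invariant $c$-optimal predictor. Let $\hat r$ be the bound in question, and let $c_n\to c$ from the corresponding side. Then $r(c_n)\to\hat r$ and $SA(c_n)\to J(c)+c\hat r$. Along a subsequence, $S(c_n)$ converges weakly in $\mathcal H$ to some $X$ with $|X_0|\le1$. Since $\Psi$ is weakly lower semicontinuous,
\[
\tfrac12+\tfrac12E[X_0m_0]=J(c)+c\hat r,\qquad\tfrac12E|\Delta X_0|\le\hat r .
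\]
For $\tau\in(-1,1)$ put $S^\tau=\sgn(X-\tau)$. Averaged uniformly over $\tau$, $S_0^\tau$ gives $X_0$ and $|\Delta S_0^\tau|$ gives $|\Delta X_0|$. So the average of $SA(S^\tau)$ is $J(c)+c\hat r$, and the average of $r(S^\tau)$ is at most $\hat r$. But $SA(S^\tau)\le J(c)+c\,r(S^\tau)$ for every $\tau$. Hence almost every $S^\tau$ is $c$-optimal and, if $c>0$, the average rate equals $\hat r$. By \eqref{range}, $r(S^\tau)=\hat r$ for almost every $\tau$. This proves the claim.

With $c=0$, the claim shows that $F_L(r)=J(0)$ for $r\ge r_*$ and that this value is attained. Since $J(c)\ge J(0)-cr_*$, formula \eqref{leg} holds in this range. If $P(m_0=0)=0$, the only time-invariant $0$-optimal predictor is $\sgn m$, so its rate is $r_*$.

Now let $0<r<r_*$. The function $J(c)+cr$ has negative right derivative at $0$ and tends to infinity. It therefore has a minimizer $c>0$, its minimum is less than $J(0)$, and $\underline r(c)\le r\le\overline r(c)$. If $J$ is differentiable at $c$, then $S(c)$ has rate $r$. Otherwise write $r=\lambda\underline r(c)+(1-\lambda)\overline r(c)$ and take the two predictors from the claim. Cut time into blocks of lengths $1,2,3,\dots$ In the block of length $k$, use the first predictor for $\lfloor\lambda k\rfloor$ dates and the second for the rest. There are $O(\sqrt n)$ junctions up to time $n$, so the resulting predictor is $c$-optimal and has rate $r$.

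In both cases the accuracy is $J(c)+cr$, which is an upper bound for $F_L(r)$ by Assertion 2. This proves \eqref{leg}. There are at most countably many $c$ at which $J$ is not differentiable, and $F_L(r)=J(c)+cr$ on each interval $[\underline r(c),\overline r(c)]$. Finally, $F_L$ is concave by \eqref{leg}, and $F_L(r)<F_L(r_*)$ for $r<r_*$. It is therefore strictly increasing on $(0,r_*]$.\hfill\qedsymbol\medskip

\noindent\textbf{Proof of Theorem \ref{hyst}}: The right side of \eqref{dyn} is monotone in $D$ and lies between $m-c$ and $m+c$. The iterates started at $m+c$ therefore decrease, and their limit is a solution by dominated convergence.

Given any solution, apply Proposition~\ref{bound} with $\xi_t=[D_t]_c/c$. Then $v_t=D_t-[D_t]_c$ and $|v_t|=(|D_t|-c)_+$. Expression \eqref{slack} vanishes if and only if, almost surely,
\begin{equation}\label{cs}
S_t=\sgn D_t\ \text{ whenever }|D_t|>c,\qquad S_tD_t\ge c\ \text{ whenever }S_t\ne S_{t-1}.
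\end{equation}
Each $S^{c,\theta}$ satisfies \eqref{cs}. This proves Assertions 1 and 2. It also shows that every time-invariant $c$-optimal predictor satisfies \eqref{cs}.

For Assertion 3 choose $c>0$ with $\underline r(c)\le r\le\overline r(c)$. Let $N_n(\theta)$ be the number of sign changes of $D$ along the signal dates in $\{1,\dots,n\}$. It differs by at most one from the number of crossings of $S^{c,\theta}$ in this period, so $r(S^{c,\theta})=\lim_n EN_n(\theta)/n$. Adding one signal date changes $N_n$ by at most two. Thus
\[
|r(S^{c,\theta})-r(S^{c,\theta'})|\le2P(\theta<V_0\le\theta')\qquad(\theta<\theta'),
\]
and the rate is continuous in $\theta\in[-\infty,\infty]$. A predictor satisfying \eqref{cs} has at least $N_n(\infty)$ crossings in $\{1,\dots,n\}$ by the first condition, and at most $N_n(-\infty)+1$ by the second. Apply this to the predictors attaining the bounds in \eqref{range}. We obtain $r(S^{c,\infty})\le r\le r(S^{c,-\infty})$, so some $\theta$ gives rate $r$. This predictor has accuracy $J(c)+cr=F_\infty(r)$.\hfill\qedsymbol

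\subsection{Perturbing a Linear Filter}

Fix a linear filter $y_t=\bb'\beps_t$ with $|\bb'\bg|<1$. The vector $\beps_t^\perp=\beps_t-y_t\bb$ is independent of $y_t$, and together they generate $\F_t$. For $\bw\perp\bb$ with $|\bw|\le1$, define
\[
\psi_{\bw}=E\Big[\sgn\big(\bw'\beps_t^\perp+\sqrt{1-|\bw|^2}\,N\big)\Bigm|\beps_t^\perp\Big],
\]
where $N$ is an independent standard normal variable. Up to null sets, $\psi_{\bw}$ is a bounded odd function of $\beps_t^\perp$ and $\psi_{-\bw}=-\psi_{\bw}$. Write $\arcsin x=\sum_{n\text{ odd}}\kappa_nx^n$ for $|x|\le1$; here $\kappa_1=1$ and all $\kappa_n>0$. Sheppard's formula, applied with independent copies of $N$, gives
\begin{equation}\label{norm}
\frac\pi2\,E\Big(\sum_ia_i\psi_{\bw_i}\Big)^2=\sum_{i,j}a_ia_j\arcsin(\bw_i'\bw_j)
=\sum_{n\text{ odd}}\kappa_n\Big|\sum_ia_i\bw_i^{\otimes n}\Big|^2 .
\end{equation}

\begin{Lemma}\label{indep}
If finitely many vectors $\bw_i$ are non-zero and $\bw_i\ne\pm\bw_j$ for $i\ne j$, then the $\psi_{\bw_i}$ are linearly independent.
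\end{Lemma}

\noindent\textbf{Proof}: Choose $\be$ so that the numbers $|\be'\bw_i|$ are distinct and non-zero. If $\sum_ia_i\psi_{\bw_i}=0$, then \eqref{norm} gives $\sum_ia_i(\be'\bw_i)^n=0$ for all odd $n$. This Vandermonde system forces all $a_i=0$.\hfill\qedsymbol\medskip

Let $Y$ be one of $y_{t+1}$, $y_{t-1}$, $z_{t+\delta}$, and let $a\in(-1,1)$ be its correlation with $y_t$. Then
\begin{equation}\label{dec}
Y=ay_t+\sqrt{1-a^2}\,\big(\bw'\beps_t^\perp+\sqrt{1-|\bw|^2}\,N\big),
\end{equation}
with $N$ independent of $\F_t$. With the convention $b_{-1}=b_L=0$, the vector $\bw$ is respectively
\[
\bw_+=\frac{(b_{k+1}-\rho b_k)_{0\le k<L}}{\sqrt{1-\rho^2}},\qquad
\bw_-=\frac{(b_{k-1}-\rho b_k)_{0\le k<L}}{\sqrt{1-\rho^2}},\qquad
\bw_0=\frac{\bg-(\bb'\bg)\bb}{\sqrt{1-(\bb'\bg)^2}} .
\]
We regard conditional expectations given $\F_t$ as functions of $(y_t,\beps_t^\perp)$. By \eqref{dec}, for each fixed $\lambda$ and almost every $\beps_t^\perp$,
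\begin{equation}\label{trace}
E[\sgn(Y-\lambda y_t)\mid\F_t]\longrightarrow\psi_{\bw}\qquad\text{as }y_t\to0 .
\end{equation}
Put $K=\psi_{\bw_+}+\psi_{\bw_-}$.

\begin{Lemma}\label{pert}
Let $f$ be bounded and measurable, and let $S_t^\eta=\sgn(y_t+\eta f(\beps_t^\perp))$. As $\eta\to0$,
\[
SA(S^\eta)=SA(S^0)+\eta\phi(0)E[f\psi_{\bw_0}]+o(\eta),\qquad
r(S^\eta)=r(S^0)-\eta\phi(0)E[fK]+o(\eta).
\]
\end{Lemma}

\noindent\textbf{Proof}: Put $R_t=S_t^\eta-S_t^0$. Let $g(y,\beps_t^\perp)$ be bounded, with almost sure limit $\bar g(\beps_t^\perp)$ as $y\to0$. By independence and dominated convergence,
\[
E[R_t\,g(y_t,\beps_t^\perp)]=2E\int_{-\eta f}^0g(y,\beps_t^\perp)\phi(y)\,dy=2\eta\phi(0)E[f\bar g]+o(\eta).
\]
The choice $g=m_t$ gives the first formula, by \eqref{basic} and \eqref{trace}. For the second, $r(S^\eta)=\frac12-\frac12E[S_t^\eta S_{t-1}^\eta]$ and stationarity give
\[
r(S^\eta)-r(S^0)=-\tfrac12E\big[R_t\,E[S_{t+1}^0+S_{t-1}^0\mid\F_t]\big]-\tfrac12E[R_tR_{t-1}].
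\]
The inner conditional expectation has limit $K$ by \eqref{trace}. The last term is $O(\eta^2)$, because $R_t=0$ unless $|y_t|\le|\eta|\sup|f|$ and $(y_t,y_{t-1})$ has a bounded density.\hfill\qedsymbol\medskip

\noindent\textbf{Proof of Theorem \ref{dom}}: Since $\bb$ is not a multiple of $\bg$, we have $|\bb'\bg|<1$ and $\bw_0\ne\mathbf 0$. Suppose that $\psi_{\bw_0}$ and $K$ are linearly independent. Then their span contains an $f$ with $E[f\psi_{\bw_0}]=E[fK]=1$. This $f$ is bounded and odd. By Lemma~\ref{pert}, $S^\eta$ strictly improves both SA and HT for small $\eta>0$.

Linear independence holds whenever
\begin{equation}\label{gen}
\bw_+\ne\mathbf 0,\qquad\bw_-\ne\mathbf 0,\qquad\bw_+\ne\pm\bw_- .
\end{equation}
Indeed, in that case one of $\bw_+,\bw_-$ differs from $\pm\bw_0$. By Lemma~\ref{indep}, a relation $a\psi_{\bw_0}+a'K=0$ then forces $a'=0$, and hence $a=0$.

\emph{Assertion 1.} We check \eqref{gen}. Since $\rho\ne0$ and $b_L=0$, the equation $\bw_+=\mathbf 0$ would give $\bb=\mathbf 0$. So would $\bw_-=\mathbf 0$, since $b_{-1}=0$. The equation $\bw_+=-\bw_-$ says that $\bM\bb=\rho\bb$, which is excluded. The equation $\bw_+=\bw_-$ says that $b_{k+1}=b_{k-1}$. Then all coefficients of odd index vanish and $\rho=0$, which is also excluded.

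\emph{Assertion 2.} Now $|\bw_-|=1$. Moreover $\bw_+\ne\pm\bw_-$, because neither $b_{k+1}=b_{k-1}$ nor $b_{k+1}+b_{k-1}=2\rho b_k$ has a non-zero square-summable solution when $|\rho|<1$. So \eqref{gen} holds unless $\bw_+=\mathbf 0$, that is, unless $y_t=\rho y_{t-1}+b_0\epsilon_t$. In that case $K=\psi_{\bw_-}$, and linear independence still holds unless $\bw_0=\pm\bw_-$. By \eqref{dec}, this last condition means that $z_{t+\delta}=\alpha y_t-\beta y_{t-1}$ with $\beta\ne0$.

It remains to treat this case, in which $\psi_{\bw_0}=-\sgn(\beta)K$. If $\beta<0$, the choice $f=K$ improves both criteria. So let $\beta>0$. View $y_{t-1}$, $y_t$, $z_{t+\delta}$ as unit vectors in a plane, with polar angles $0$, $\omega=\arccos\rho$ and $\zeta\in(\omega,\omega+\pi)$. Then
\[
SA(\sgn y)-r(\sgn y)=1-\frac{\zeta-\omega}\pi-\frac\omega\pi=1-\frac\zeta\pi .
\]
Since $\cos\zeta=\alpha\rho-\beta$ and $\sin\zeta=\alpha\sin\omega$, the inequalities in \eqref{exc} are equivalent to $\zeta\le\pi/2$.

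Suppose that $\sgn y$ attains the frontier. By \eqref{leg} it is $c$-optimal for some $c$. Lemma~\ref{pert} with $f=K$ shows that $SA(S^\eta)-c\,r(S^\eta)$ has derivative $(c-1)\phi(0)EK^2$ at $\eta=0$, so $c=1$. Comparison with a constant predictor gives $1-\zeta/\pi\ge1/2$, that is, $\zeta\le\pi/2$.

Conversely, let $\zeta\le\pi/2$. Since $E[z_{t+\delta}\mid\F_{t-1}]=y_{t-1}\cos\zeta$, the sign of $y_{t-1}$ is a best $\F_{t-1}$-measurable guess of $s_t$. Hence every predictor satisfies
\[
P(S_t=s_t)-P(S_t\ne S_{t-1})\le P(S_{t-1}=s_t)\le1-\zeta/\pi .
\]
Thus $\sgn y$ is $1$-optimal and attains the frontier.\hfill\qedsymbol

\subsection{The Size of the Gap}

\textbf{Proof of Theorem \ref{gap}}: \emph{Assertion 1.} Take $\bb=\bg/|\bg|$ and $S^0=\sgn y$. Direct computation gives $|\bw_\pm|^2=p_\pm$ and $\bw_+'\bw_-=p$. By \eqref{norm},
\[
Q=\tfrac\pi2EK^2,\qquad Q^{lin}=|\bw_++\bw_-|^2 .
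\]
Since $\bb$ is not an eigenvector, $\bw_+\ne-\bw_-$; for $L=\infty$ this was shown in the previous proof. The terms $n=1$ and $n=3$ of \eqref{norm} are therefore positive, and $0<Q^{lin}<Q$. Also
\[
m_t=m(y_t),\qquad m(y)=2\Phi(|\bg|y/\sigma)-1,\qquad m'(0)=2\phi(0)|\bg|/\sigma .
\]

For the lower bound on $F_L$, take $f=K$ in Lemma~\ref{pert}. The crossing rate falls by $\eta\phi(0)EK^2+o(\eta)$. The accuracy falls by
\[
E\big[|m_t|\,1_{\{S_t^\eta\ne S_t^0\}}\big]=E\int_0^{\eta|K|}m(y)\phi(y)\,dy\sim\tfrac12\phi(0)m'(0)\eta^2EK^2 .
\]
The rate is thus at most $r_*-d$ for a suitable $\eta\sim d/(\phi(0)EK^2)$. The loss is then asymptotic to $|\bg|d^2/(\sigma EK^2)=\pi|\bg|d^2/(2\sigma Q)$.

For the upper bound on $F_L$, apply Proposition~\ref{bound} with $\xi_t=\sgn\Delta y_t$. Then $v_t=m(y_t)+c\tilde K(y_t,\beps_t^\perp)$, where
\[
\tilde K=E[\sgn(y_{t+1}-y_t)+\sgn(y_{t-1}-y_t)\mid\F_t].
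\]
We have $|\tilde K|\le2$, and $\tilde K\to K$ as $y_t\to0$ by \eqref{trace}. For $S^0$ the second term of \eqref{slack} vanishes and the first equals $E(S_0^0v_0)_-$. Hence \eqref{ub} gives
\[
F_L(r_*-d)\le SA_{MSE}-cd+E(S_0^0v_0)_- .
\]
In the last expectation substitute $y_0=c\tau$. The integrand vanishes unless $|m(c\tau)|<2c$, which confines $\tau$ to a fixed bounded interval for small $c$. By dominated convergence, as $c\downarrow0$,
\[
\frac{E(S_0^0v_0)_-}{c^2}\longrightarrow\phi(0)\,E\int_{\mathbb R}\big(m'(0)|\tau|+\sgn(\tau)K\big)_-d\tau
=\frac{\phi(0)EK^2}{2m'(0)}=\frac{\sigma EK^2}{4|\bg|}.
\]
The choice $c=2|\bg|d/(\sigma EK^2)$ gives a loss of at least $(1+o(1))|\bg|d^2/(\sigma EK^2)$, which matches the lower bound.

Next, every linear filter has coefficients $\bb\cos\omega+\be\sin\omega$, with $\omega\in[0,\pi]$ and a unit vector $\be\perp\bb$. By \eqref{shep}, its loss of accuracy depends only on $\omega$, increases with $\omega$, and is asymptotic to $|\bg|\omega^2/(2\pi\sigma)$. Since $2\be'\bM\bb=\sqrt{1-\rho^2}\,\be'(\bw_++\bw_-)$, its crossing rate is
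\[
r_*-\omega\,\be'(\bw_++\bw_-)/\pi+O(\omega^2),
\]
uniformly in $\be$. The infimum of the angles that allow a rate of at most $r_*-d$ is therefore asymptotic to $\pi d/\sqrt{Q^{lin}}$. This gives the formula for $F_L^{lin}$.

Finally let $L=\infty$, so that $p_-=1$, $p^2\le p_+\le1$ and $p>-1$. Put $\chi(x)=\frac45\arcsin x-x$. We must show that
\[
\chi(1)+\chi(p_+)+2\chi(p)>0 .
\]
The function $\chi$ is odd. On $[0,1]$ it is convex, with minimum $\chi(3/5)>-0.0853$, and it increases strictly on $[3/5,1]$. Also $\chi(1)>0.2566$, and $\chi\le0$ on $[0,4/5]$ because $\arcsin(4/5)<1$. If $p\ge-4/5$, the sum therefore exceeds $0.2566-3\cdot0.0853>0$. If $p=-x$ with $4/5<x<1$, then $p_+\ge x^2>3/5$, and
\[
\chi(1)+\chi(p_+)\ge\chi(1)+\chi(x^2)\ge2\chi\Big(\frac{1+x^2}2\Big)>2\chi(x)=-2\chi(p).
\]

\emph{Assertion 2.} Let $L=\infty$ and $U_t=\sum_{k=0}^qE[s_{t+k}\mid\F_t]$. Since $s_{t+q+1}$ is centred and independent of $\F_t$, we have $U_t-E[U_{t+1}\mid\F_t]=m_t$. Proposition~\ref{bound} with $c=q+1$ and $\xi=U/c$ gives $v=0$. Hence $F_\infty(r)\le1/2+(q+1)r$, and every time-invariant predictor satisfies
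\begin{equation}\label{id}
SA(S)=\tfrac12+\tfrac12E[U_0\Delta S_0].
\end{equation}
The forecasts $E[z_{t+k+\delta}\mid\F_t]$, $0\le k\le q$, are a triangular linear transform of $(\epsilon_t,\dots,\epsilon_{t-q})$. It is invertible because $\gamma_{\delta+q}\ne0$. The forecasts thus exceed any given level simultaneously with positive probability. Consequently $P(U_0>a)=P(U_0<-a)>0$ for every $a\in(0,q+1)$.

Let $S_t$ be the sign of $U$ at the latest date up to $t$ with $|U|>a$. By ergodicity, $S$ is well defined and $r(S)>0$. By \eqref{id}, $SA(S)\ge1/2+a\,r(S)$. Since $F_\infty$ is concave and at least $1/2$, it follows that $F_\infty(r)\ge1/2+ar$ for $r\le r(S)$. Letting $a\uparrow q+1$ proves the first limit.

For a linear filter with rate at most $r\le1$, summation by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{cs2}
\bb'\bg=\sum_{j=0}^qG_j(b_j-b_{j-1})\le|\mathbf G|\sqrt{2(1-\rho)}\le2|\mathbf G|\sin\frac{\pi r}2\le\pi r|\mathbf G| .
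\end{equation}
The remaining inequalities follow from \eqref{shep} and $G_j^2\le(q+1-j)|\bg|^2$.

\emph{Assertion 3.} Take $\delta=0$ and an integer $n\ge h^2/2$. Let $(\gamma_0,\dots,\gamma_{3n-1})$ consist of $n$ copies of $(1,-2,1)/\sqrt{6n}$, and let all other coefficients vanish. Then $\mathbf G$ consists of $n$ copies of $(0,-1,1)/\sqrt{6n}$, so $|\mathbf G|^2=1/3$. By \eqref{shep}, \eqref{cs2} and the bound $\arcsin x\le\pi x/2$ on $[0,1]$,
\[
F_\infty^{lin}(1/h)\le\frac12+\frac{\pi}{2\sqrt3\,h}<\frac12+\frac1h .
\]
Let $S_t$ be the majority of $s_t,s_{t-1},s_{t-2}$. This is an odd time-invariant predictor of length $3n+2$. It can cross at time $t$ only if $s_t\ne s_{t-3}$, and $z$ has lag-three autocorrelation $1-1/n$. Using $1-\cos x\ge2x^2/\pi^2$ on $[0,\pi]$, we get
\[
r(S)\le\frac{\arccos(1-1/n)}\pi\le\frac1{\sqrt{2n}}\le\frac1h .
\]
Moreover,
\[
2\cdot1_{\{S_t\ne s_t\}}=1_{\{s_t\ne s_{t-1}\}}+1_{\{s_t\ne s_{t-2}\}}-1_{\{s_{t-1}\ne s_{t-2}\}},
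\]
so $1-SA(S)=\frac12P(s_t\ne s_{t-2})$ by stationarity. The lag-two autocorrelation of $z$ is $-1/2+2/(3n)>-1/2$. Hence $P(s_t\ne s_{t-2})<2/3$ and $SA(S)>2/3$.\hfill\qedsymbol

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beutler, F.J.\ and Ross, K.W.\ (1985). Optimal policies for controlled Markov chains with a constraint. \emph{J.\ Math.\ Anal.\ Appl.}\ 112.
\item Chambolle, A.\ (2005). Total variation minimization and a class of binary MRF models. \emph{EMMCVPR 2005}, Lecture Notes in Computer Science 3757.
\item Chan, T.F., Esedo\=glu, S.\ and Nikolova, M.\ (2006). Algorithms for finding global minimizers of image segmentation and denoising models. \emph{SIAM J.\ Appl.\ Math.}\ 66.
\item de Lataillade, J., Deremble, C., Potters, M.\ and Bouchaud, J.-P.\ (2012). Optimal trading with linear costs. arXiv:1203.5957.
\item Hamad\`ene, S.\ and Jeanblanc, M.\ (2007). On the starting and stopping problem: application in reversible investments. \emph{Math.\ Oper.\ Res.}\ 32.
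\item Ma, C.\ and Smith, P.\ (2024). Optimal two-parameter portfolio management strategy with transaction costs. arXiv:2411.07949.
\item Maz\'on, J.M., Solera, M.\ and Toledo, J.\ (2022). $(BV,L^p)$-decomposition, $p=1,2$, of functions in metric random walk spaces. \emph{Adv.\ Calc.\ Var.}\ 15.
\item Muravlev, A., Urusov, M.\ and Zhitlukhin, M.\ (2019). Sequential tracking of an unobservable two-state Markov process under Brownian noise. arXiv:1908.01162.
\item Rice, S.O.\ (1944). Mathematical analysis of random noise. \emph{Bell System Tech.\ J.}\ 23.
\item Rudin, L.I., Osher, S.\ and Fatemi, E.\ (1992). Nonlinear total variation based noise removal algorithms. \emph{Physica D} 60.
\item Sheppard, W.F.\ (1899). On the application of the theory of error to cases of normal distribution and normal correlation. \emph{Phil.\ Trans.\ R.\ Soc.\ A} 192.
\item Wildi, M.\ (2024). Business cycle analysis and zero-crossings of time series: a generalized forecast approach. \emph{J.\ Business Cycle Research} 20.
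\item Wildi, M.\ (2026a). Sign accuracy, mean-squared error and the rate of zero crossings: a generalized forecast approach. arXiv:2601.06547.
\item Wildi, M.\ (2026b). The accuracy smoothness dilemma in prediction: a novel multivariate M-SSA forecast approach. arXiv:2602.13722.
\item Wildi, M.\ (2026c). Zero crossings on the accuracy-smoothness frontier: maximal monotone and minimal inflection non stationary predictors. arXiv:2610.41963.
\end{list}

\end{document}
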